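\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\e}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cx}{\mathcal{X}}

\title{Four folds turn the design criterion of an adaptive experiment
into a variance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive experiments are commonly designed to minimize the variance that a pooled
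treatment effect estimator would have if the realized mixture propensity score had
been fixed in advance. That criterion is usually justified asymptotically. We ask
whether it can be made a true finite sample guarantee by splitting the experiment
into independent folds, and how many folds that takes. The answer is four. With
four or more folds, an explicit estimator of the average treatment effect is
exactly unbiased, and its variance is at most the expected design criterion, with
constant one and no remainder. This holds at every sample size, for any number of
batches, and for assignment rules that are unknown to the analyst, fail to
converge, or assign some batches deterministically. With covariates, the result
holds for any fixed outcome regression. Cross-fitting the regression keeps exact
unbiasedness and adds a second order term to the variance. With three folds, no
unbiased estimator that is not told the assignment rule has the guarantee. With
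one or two folds it is unattainable even if bias is allowed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An experiment that treats $n(1)$ subjects and keeps $n(0)$ as controls estimates
the average treatment effect (ATE) with variance
$\sigma_1^2/n(1)+\sigma_0^2/n(0)$. Adaptive versions of Neyman allocation use
early outcomes to make this expression small. Once the sample sizes depend on the
outcomes, however, the difference in means is generally biased and the expression
is no longer its mean squared error. \citet{zhao} calls it the \emph{proxy} mean
squared error, and names the discrepancy as a potential limitation of the approach.

The same issue arises with covariates. \citet{liowen} choose the propensity score
of each batch to minimize $V(\bar e)$, the semiparametric variance bound at the
mixture $\bar e$ of all batch propensities. To show that a pooled estimator
attains this variance asymptotically, they split the experiment at the design
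stage into $K$ folds that adapt independently of one another. Any $K\ge2$ will do
in their theory, and the choice does not affect the limit.

We study what the folds can deliver in finite samples. Let $N$ be the total sample
size and $\bar e_k$ the mixture propensity realized in fold $k$. Is there a single
estimator $\hat\theta$ of the ATE $\theta_0$ such that
\begin{equation}
\label{eq:goal}
\e[\hat\theta]=\theta_0
\quad\text{and}\quad
N\,\Var(\hat\theta)\le\frac1K\sum_{k=1}^K\e[V(\bar e_k)]
\end{equation}
for \emph{every} assignment rule? If so, any bound on the expected criterion of a
design algorithm becomes a bound on a real mean squared error, with no further
analysis of the dependence that the algorithm creates. We show that
\eqref{eq:goal} is attainable if and only if $K\ge4$.

Section~\ref{sec:setup} gives the setup. Section~\ref{sec:taper} introduces the
\emph{tapered pooled estimator}. It weights the residuals of one fold by the
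inverse mixture propensity of another, until the first fold has accumulated as
much propensity as the second did in total. After that point the weights decay as
an inverse square. The taper makes the biases of the two folds cancel exactly. We
prove that the average over all pairs of folds satisfies \eqref{eq:goal} when
$K\ge4$. With covariates, the estimator and the criterion are both computed with
an arbitrary fixed outcome regression. Without covariates no regression is needed,
and the bound is the expected proxy mean squared error.

Section~\ref{sec:feasible} estimates the regression from the data without
introducing any bias. Section~\ref{sec:lower} proves that \eqref{eq:goal} is
impossible for $K\le3$, already in three-batch experiments with Poisson outcomes
and no covariates. The shortfall does not vanish as the batches grow.

\subsection{Related work}

The closest work is \citet{liowen}, who build on \citet{hahn}. We take from them
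the split design, the criterion, and the idea of weighting by an out-of-fold
mixture propensity. Their guarantee for the ATE is a central limit theorem (CLT).
It requires a fixed number of batches, overlap in each batch, and $N^{-1/4}$ rates
for the propensities and the regression. \citet{zhang} attain the same limiting
variance without splitting, under entropy conditions and convergence of the
mixture; see also \citet{shen} for efficiency under a stability condition.
\citet{lisl} prove a finite sample \emph{lower} bound: the variance of a locally
unbiased estimator is at least $V$ at the expected mixture, divided by $N$. They
also construct particular designs that approach their benchmark up to a second
order term. Our upper bound applies to every split design.

Among finite sample results, the martingale version of augmented inverse
propensity weighting (AIPW) is exactly unbiased \citep{kato,leema,neopane}. Its
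variance involves the average of $V$ over the individual propensities. By
convexity this is at least $V$ at their mixture, and it diverges as any one batch
becomes deterministic. Adaptive weighting \citep{hadad,zhan} controls the variance
but gives up exact unbiasedness. Risk bounds for sample means under general
adaptive sampling involve logarithmic or iterated logarithmic factors
\citep{shin}. The proxy mean squared error is the objective in \citet{carpentier}
and \citet{zhao}. It is exact in special cases, such as Gaussian outcomes with a
sample size that depends only on a first stage sample variance \citep{stein}. We
know of no earlier estimator that satisfies \eqref{eq:goal} for general rules,
with any number of folds.

For non-adaptive samples, weighting by the mixture is the balance heuristic of
multiple importance sampling \citep{veach,owenzhou}, whose semiparametric theory
is in \citet{kallus}. That literature obtains unbiasedness from weights that form
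a partition of unity, and so do we. The new difficulty is that the weight of an
observation may not depend on the later history of its own fold. We also use
cross-fitting \citep{dml} and the projection of \citet{hoeffding}.

\section{Setup and notation}
\label{sec:setup}

There are $K$ folds of $n$ subjects each, and $N=Kn$. Subject $i$ of fold $k$ has
covariates $X_{ki}\in\cx$, potential outcomes $Y_{ki}(0)$ and $Y_{ki}(1)$, and
treatment $Z_{ki}\in\{0,1\}$. We observe $W_{ki}=(X_{ki},Z_{ki},Y_{ki})$, where
$Y_{ki}=Y_{ki}(Z_{ki})$.

\begin{assumption}[Data generating process]
\label{as:dgp}
The vectors $(X_{ki},Y_{ki}(0),Y_{ki}(1))$ are i.i.d.\ copies of $(X,Y(0),Y(1))$,
and $\e[Y(z)^2]<\infty$ for $z=0,1$.
\end{assumption}

Let $m_0(z,x)$ and $v_0(z,x)$ be the mean and variance of $Y(z)$ given $X=x$. Put
$\tau_0(x)=m_0(1,x)-m_0(0,x)$ and $\theta_0=\e[\tau_0(X)]$. Let $\mu$ be the
measure on $\{0,1\}\times\cx$ with $\int f\dd\mu=\e[f(0,X)+f(1,X)]$. For a
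propensity score $e:\cx\to[0,1]$ we write $e(1,x)=e(x)$ and $e(0,x)=1-e(x)$. The
set of propensities with values in $[\gamma,1-\gamma]$ is $\cf_\gamma$.

\begin{definition}[Split adaptive experiment]
\label{def:split}
Let Assumption~\ref{as:dgp} hold. Let the random seeds $\xi_1,\dots,\xi_K$ and the
uniform variables $U_{ki}$ be independent of each other and of the subjects, and
put $\cs_{ki}=\sigma(\xi_k,W_{k1},\dots,W_{ki})$. In a \textbf{split adaptive
experiment},
\[
Z_{ki}=\mathbf 1\{U_{ki}\le\hat e_{ki}(X_{ki})\},
\]
where $\hat e_{ki}(\cdot)$ is a jointly measurable random propensity determined by
$\cs_{k,i-1}$. The cumulative and mixture propensities of fold $k$ are
\[
A_{ki}(z,x)=\sum_{j\le i}\hat e_{kj}(z,x),\qquad A_k=A_{kn},\qquad
\bar e_k=A_k/n .
\]
We require that, almost surely, $A_k>0$ holds $\mu$-almost everywhere.
\end{definition}

A batch experiment is the case in which $\hat e_{ki}$ changes only at batch
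boundaries. The folds may run concurrently and may use different rules. Individual
propensities may equal $0$ or $1$. An \emph{estimator} is a function of the
observations and the realized functions $\hat e_{ki}$. It is not told the rule,
that is, which propensities would have been used had the data been different.

\begin{remark}
\label{rem:csbae}
Definition~\ref{def:split} drops the convergence requirement in Definition~4.1 of
\citet{liowen}. It is narrower in one respect: their propensity function may be
fitted to the covariates of the batch about to be treated, and ours may not. Their
Algorithm~1 meets our definition if its optimization is run on the fold's
covariates from earlier batches.
\end{remark}

\subsection{The design criterion}

A \emph{working regression} is any $m\in L^2(\mu)$. Define
\[
\tau_m(x)=m(1,x)-m(0,x),\qquad d_m=\tau_0-\tau_m,\qquad r_m=v_0+(m_0-m)^2 .
\]
The AIPW score is
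\[
s(W;m,e)=\tau_m(X)-\theta_0+\frac{(2Z-1)(Y-m(Z,X))}{e(Z,X)} .
\]
When treatment is assigned with a fixed propensity $e$, its variance is
\begin{equation}
\label{eq:V}
V(e;m)=\int\frac{r_m}{e}\dd\mu+\Var(\tau_0(X))-\e[d_m(X)^2].
\end{equation}
In particular $V(e;m_0)$ is the semiparametric variance bound, which is the
criterion of \citet{hahn} and \citet{liowen}. The expected criterion of a split
adaptive experiment is
\[
\bar V(m)=\frac1K\sum_{k=1}^K\e[V(\bar e_k;m)].
\]

\section{Tapered pooled estimation with a fixed regression}
\label{sec:taper}

\subsection{The tapered pooled estimator}

For $a,s\ge0$ and $b>0$, define
\begin{equation}
\label{eq:H}
u(s,b)=\frac{b}{\max(s,b)^2},\qquad
H(a,b)=\int_0^a u(s,b)\dd s=
\begin{cases}a/b,&a\le b,\\ 2-b/a,&a\ge b.\end{cases}
\end{equation}
For all $a,b>0$ these satisfy
\begin{equation}
\label{eq:balance}
H(a,b)+H(b,a)=2 .
\end{equation}
The first case of \eqref{eq:H} corresponds to ordinary inverse weighting, and
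\eqref{eq:balance} then forces the second. For distinct folds $k$ and $l$, the
weight of subject $(k,i)$ is the function of $(z,x)$ given by
\begin{equation}
\label{eq:w}
w_{ki}^{l}=\frac{H(A_{ki},A_l)-H(A_{k,i-1},A_l)}{\hat e_{ki}},
\end{equation}
with $0/0=0$. The \textbf{tapered pooled estimator} is
\[
\hat\theta(m)=\frac1{K(K-1)}\sum_{k\ne l}\hat\theta_{kl}(m),
\]
where the sum is over ordered pairs and
\[
\hat\theta_{kl}(m)=\sum_{i=1}^n\Bigl\{\frac{\tau_m(X_{ki})}{n}
+w_{ki}^{l}(Z_{ki},X_{ki})\,(2Z_{ki}-1)\bigl(Y_{ki}-m(Z_{ki},X_{ki})\bigr)\Bigr\}.
\]

As long as $A_{ki}\le A_l$, the weight is $1/(n\bar e_l)$. Hence, if all folds end
with the same mixture, $\hat\theta(m)$ is the pooled AIPW estimator of
\citet{liowen}. In general, the weight \eqref{eq:w} uses only fold $l$ and the
past of fold $k$, and $\sum_i\hat e_{ki}w_{ki}^l$ telescopes to $H(A_k,A_l)$. By
\eqref{eq:balance}, any excess weight that fold $k$ places on a point $(z,x)$ is
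matched by an equal deficit in fold $l$.

\begin{theorem}[Four folds suffice]
\label{thm:main}
Consider any split adaptive experiment with $K\ge2$, and any nonrandom working
regression $m$ with $\bar V(m)<\infty$. Then $\e[\hat\theta(m)]=\theta_0$. If
$K\ge4$, then
\[
N\,\Var(\hat\theta(m))\le\bar V(m).
\]
For $K=2$ and $K=3$, $N\,\Var(\hat\theta(m_0))$ is at most $\frac83\bar V(m_0)$
and $\frac43\bar V(m_0)$, respectively.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The bound for $K\ge4$ is an equality when every subject has the same nonrandom
propensity. Under the regularity conditions of \citet[Theorem~1]{lisl}, their
lower bound combines with it to give
\[
V\Bigl(\frac1K\sum_k\e[\bar e_k];m_0\Bigr)\le N\,\Var(\hat\theta(m_0))
\le\frac1K\sum_k\e[V(\bar e_k;m_0)].
\]
The variance thus lies between the two sides of Jensen's inequality for the convex
function $V(\cdot\,;m_0)$.

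\subsection{Experiments without covariates}

Without covariates, the estimator needs neither a regression nor the propensities.
Let $n_k(z)$ be the number of subjects on arm $z$ in fold $k$, and let
$Y^z_{k1},Y^z_{k2},\dots$ be their outcomes in order of arrival. Put
$\sigma_z^2=\Var(Y(z))$ and
\[
\hat\mu_z=\frac1{K(K-1)}\sum_{k\ne l}\ \sum_{j=1}^{n_k(z)}h(j,n_l(z))\,Y^z_{kj},
\qquad
h(j,b)=\begin{cases}1/b,&j\le b,\\[2pt] \dfrac{b}{j(j-1)},&j>b.\end{cases}
\]

\begin{corollary}[The proxy mean squared error is attainable]
\label{cor:proxy}
Consider a split adaptive experiment without covariates in which $K\ge4$ and every
$n_k(z)\ge1$ almost surely. Then $\hat\mu_1-\hat\mu_0$ is unbiased for $\theta_0$,
and
\begin{equation}
\label{eq:proxy}
\e\bigl[(\hat\mu_1-\hat\mu_0-\theta_0)^2\bigr]\le
\frac1{K^2}\sum_{k=1}^K\e\Bigl[\frac{\sigma_1^2}{n_k(1)}+\frac{\sigma_0^2}{n_k(0)}\Bigr].
\end{equation}
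\end{corollary}
\begin{proof}
See Appendix~\ref{pf:proxy}.
\end{proof}

The corollary covers adaptive Neyman allocation, Thompson sampling, and
deterministic rules such as upper confidence bound algorithms. Each $\hat\mu_z$ is
a convex combination of the outcomes on arm $z$.

\begin{remark}
Splitting alone is not enough: the ordinary pooled difference in means violates
\eqref{eq:proxy} for every $K$. Let $Y(0)=0$ and let $Y(1)$ be Poisson with mean
$1$. If every fold treats $b$ subjects, the two sides are equal. Now let fold $1$
treat one more subject on the event that its first $b$ treated outcomes average
exactly $1$. The left side minus the right side becomes the probability of that
event times
\[
\frac{(K-1)b+1}{(Kb+1)^2}-\frac{K-1}{K^2b}+\frac1{K^2b(b+1)}
=\frac{2}{K^3b^2}+O(b^{-3}),
\]
which is positive for large $b$.
\end{remark}

\section{Feasible estimation with a learned regression}
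\label{sec:feasible}

With covariates, the criterion is smallest at $m_0$, which is unknown. Since each
pair of folds already gives an unbiased estimate, the remaining folds can be used
to learn the regression. For every unordered pair $\{k,l\}$, let
$\hat m^{(-kl)}=\hat m^{(-lk)}$ be any estimate of $m_0$ computed from the other
folds. Define
\[
\hat\theta=\frac1{K(K-1)}\sum_{k\ne l}\hat\theta_{kl}(\hat m^{(-kl)}).
\]
Fix any nonrandom $e_0\in\cf_\gamma$ with $\gamma>0$; it is used only in the
analysis. We measure the regression error, and the distance of the mixtures from
$e_0$, by
\[
\epsilon_N^2=\frac{4K}3\max_{k\ne l}\,
\e\int\frac{(\hat m^{(-kl)}-m_0)^2}{\bar e_k}\dd\mu,
\qquad
\delta_N^2=\frac1K\sum_{k=1}^K\e\int
\frac{v_0\,(\bar e_k-e_0)^2}{\bar e_k\,e_0^2}\dd\mu .
\]

\begin{theorem}[Feasible tapered pooling]
\label{thm:feasible}
Consider a split adaptive experiment with $K\ge4$, $\bar V(m_0)<\infty$ and
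$\epsilon_N<\infty$. Then $\e[\hat\theta]=\theta_0$ and
\[
N\,\Var(\hat\theta)\le\bar V(m_0)+2\delta_N\epsilon_N+\epsilon_N^2 .
\]
Moreover, $G=N^{-1}\sum_{k,i}s(W_{ki};m_0,e_0)$ satisfies
$N\,\e[(\hat\theta-\theta_0-G)^2]\le(\delta_N+\epsilon_N)^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:feasible}.
\end{proof}

The last inequality shows that the usual asymptotic theory is retained.

\begin{corollary}[CLT]
\label{cor:clt}
Fix $K\ge4$, the distribution of $(X,Y(0),Y(1))$, and $e_0\in\cf_\gamma$ with
$\gamma>0$, and let $n\to\infty$. Suppose that every $\bar e_k\in\cf_\gamma$, and
that $\bar e_k\to e_0$ and $\hat m^{(-kl)}\to m_0$ in $L^2(\mu)$, in probability.
Then $\sqrt N(\hat\theta-\theta_0)$ converges in distribution to
$\mathcal N(0,V(e_0;m_0))$.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:clt}.
\end{proof}

This is the limit in Corollary~4.1 of \citet{liowen}. Here no rates are needed,
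the number of batches may grow, and only the mixtures must converge and have
overlap.

\section{Impossibility with fewer than four folds}
\label{sec:lower}

We now show that the threshold in Theorem~\ref{thm:main} is not an artifact of our
estimator. It is enough to consider the following small family.

\begin{definition}[Poisson stopping experiment]
\label{def:poisson}
There are no covariates, $Y(0)=0$, and $Y(1)$ is Poisson with unknown mean
$\theta_0>0$. Each fold has three batches of $2\nu$ subjects, and treats the first
$\nu$ subjects of each batch until it stops. After stopping it assigns everyone to
control. It may stop after batch $1$ or batch $2$, according to a possibly
randomized \emph{rule} that depends on its own batch totals of the outcomes so
far. All folds use the same rule.
\end{definition}

We record each propensity as $0$ or $1$, so $\bar e_k\in\{1/6,1/3,1/2\}$ is the
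fraction treated and $\bar V(m_0)/N$ is the right side of \eqref{eq:proxy}. For
$K\ge4$, Corollary~\ref{cor:proxy} gives one unbiased estimator with mean squared
error at most $\bar V(m_0)/N$ for all $\theta_0$ and all rules.

\begin{theorem}[Three folds do not suffice]
\label{thm:lower}
There is an absolute constant $c>1$ with the following property. Let $\nu\ge1$,
and let $\tilde\theta$ be an estimator in the Poisson stopping experiment. Suppose
that either
\begin{enumerate}
\item $K\le2$, or
\item $K=3$ and $\tilde\theta$ is unbiased for every $\theta_0$ and every rule.
\end{enumerate}
Then $N\,\e[(\tilde\theta-\theta_0)^2]>c\,\bar V(m_0)$ for some $\theta_0$ and
some rule.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

The estimator in Theorem~\ref{thm:lower} may be nonlinear and may use the Poisson
model. For three folds, the proof exhibits two rules that each force the value of
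the estimator on one particular data set. The two forced values differ.

\begin{remark}
With one fold, unbiased estimators cannot come within any constant factor of the
criterion once unequal batches are allowed. Take two batches with Poisson
outcomes. Compare the rule that always stops with one that continues only after a
given first batch outcome. If an estimator is unbiased for all such rules, its
value after two batches has conditional mean equal to its value after one. Under
the rule that always continues, its variance is therefore at least that of an
unbiased estimator based on the first batch, however large the second batch is.
\end{remark}

\section{Discussion}

Splitting at the design stage was introduced to support an asymptotic argument,
but the number of folds also has a sharp finite sample meaning. Two folds permit
unbiased pooling within a constant factor of the design criterion. Four folds, and
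no fewer, bring that factor down to one.

Splitting still has a cost, because each fold learns its design from $N/K$
subjects. That cost appears in $\bar V$, where the designer can evaluate it.
Theorem~\ref{thm:main} says that adaptivity adds nothing further at the estimation
stage.

Several questions remain. We have not determined the best constants for $K=2$ and
$K=3$, or whether a biased estimator can reach constant one with three folds.
Theorem~\ref{thm:lower} does not apply to estimators tailored to a known rule.
Finally, we have treated only the ATE. For the partially linear model of
\citet{liowen}, the covariance is the inverse of an information matrix. It does not
separate across covariate values, so our pointwise argument does not cover it.

\appendix

\section{Technical lemmas}

Let $\rho_2=0$, and let $\rho_K=(K-3)/(K-2)$ for $K\ge3$. On $\mathbb R^{K-1}$
define the quadratic form
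\[
q(y)=2\sum_l y_l^2+\rho_K\sum_{l\ne l'}y_ly_{l'}
=(2-\rho_K)\sum_l y_l^2+\rho_K\Bigl(\sum_l y_l\Bigr)^2 .
\]
It is convex, and
\begin{equation}
\label{eq:qlower}
q(y)\ge\Bigl(\sum_l y_l\Bigr)^2 .
\end{equation}
For $K=2$ this is immediate. For $K\ge3$ it follows from Cauchy--Schwarz, since
$2-\rho_K=(K-1)/(K-2)$.

\subsection{A projection inequality}

\begin{lemma}
\label{lem:proj}
Let $\cs_1,\dots,\cs_K$ be independent $\sigma$-algebras. For $k\ne l$, let
$M_{kl}$ be square integrable and $\cs_k\vee\cs_l$-measurable, with
$\e[M_{kl}\mid\cs_l]=0$. Then
\[
\e\Bigl(\sum_{k\ne l}M_{kl}\Bigr)^2\le\sum_k\e\,q\bigl((M_{kl})_{l\ne k}\bigr).
\]
\end{lemma}
\begin{proof}
Put $P_{kl}=\e[M_{kl}\mid\cs_k]$ and $Q_{kl}=M_{kl}-P_{kl}$. Then $P_{kl}$ has
mean zero, and $Q_{kl}$ has mean zero given $\cs_k$ and also given $\cs_l$. Hence
the variables $\sum_{l\ne k}P_{kl}$, one for each $k$, and $Q_{kl}+Q_{lk}$, one
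for each $k<l$, are mutually uncorrelated. Using
$(Q_{kl}+Q_{lk})^2\le2Q_{kl}^2+2Q_{lk}^2$ and
$\e Q_{kl}^2=\e M_{kl}^2-\e P_{kl}^2$, we get
\[
\e\Bigl(\sum_{k\ne l}M_{kl}\Bigr)^2\le
\sum_k\e\Bigl[2\sum_lM_{kl}^2+\sum_{l\ne l'}P_{kl}P_{kl'}-\sum_lP_{kl}^2\Bigr],
\]
where the inner indices avoid $k$. This proves the case $K=2$. For $K\ge3$, use
$\sum_lP_{kl}^2\ge(K-2)^{-1}\sum_{l\ne l'}P_{kl}P_{kl'}$. Finally,
$\e[P_{kl}P_{kl'}]=\e[M_{kl}M_{kl'}]$ for $l\ne l'$, because $M_{kl}$ and
$M_{kl'}$ are conditionally independent given $\cs_k$.
\end{proof}

\subsection{An inequality for the taper}

Let $c_2=8/3$, $c_3=4/3$, and $c_K=1$ for $K\ge4$.

\begin{lemma}
\label{lem:taper}
For all $a_1,\dots,a_K>0$,
\[
\Phi(a_1,\dots,a_K):=\sum_k\int_0^{a_k}q\bigl((u(s,a_l))_{l\ne k}\bigr)\dd s
\le c_K(K-1)^2\sum_k\frac1{a_k}.
\]
\end{lemma}
\begin{proof}
We have $\int_0^\infty u(s,b)^2\dd s=4/(3b)$. For $K\le3$, $\rho_K=0$, so
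$\Phi\le\frac83(K-1)\sum_k1/a_k$, which is the claim.

Let $K\ge4$, and write $I(a;b,c)=\int_0^au(s,b)u(s,c)\dd s$. For $a\le b$,
\[
I(a;b,b)+I(b;a,a)=\frac a{b^2}+\frac4{3a}-\frac{a^2}{3b^3}
=\frac1a+\frac1b+\frac{\phi(a,b)}3,
\qquad \phi(a,b):=\frac{(1-a/b)^3}a .
\]
For $a\le b\le c$,
\[
I(a;b,c)=\frac a{bc},\qquad I(b;a,c)=\frac{2-a/b}c,\qquad
I(c;a,b)=\frac{2-a/b}b+\frac{ab}3\Bigl(\frac1{b^3}-\frac1{c^3}\Bigr).
\]
These three terms sum to $1/a+1/b+1/c-\psi(a,b,c)/3$, where
\[
\psi(a,b,c):=\frac3a-\frac3b-\frac3c+\frac{2a}{b^2}+\frac{ab}{c^3}.
\]
Now expand $q$ and group the terms by unordered pairs and triples of indices, with
arguments listed in increasing order. Since
$2(K-1)+2\rho_K\binom{K-1}2=(K-1)^2$,
\begin{equation}
\label{eq:Phi}
\Phi=(K-1)^2\sum_k\frac1{a_k}
+\frac23\Bigl(\sum_{\text{pairs}}\phi-\rho_K\sum_{\text{triples}}\psi\Bigr).
\end{equation}

We claim that
\begin{equation}
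\label{eq:triple}
\psi(a,b,c)\ge\phi(a,b)+\phi(a,c)+\phi(b,c),\qquad 0<a\le b\le c.
\end{equation}
By homogeneity take $a=1$. Put $x=1/b$, $t=b/c$ and $y=1-t$, all in $[0,1]$. The
left side of \eqref{eq:triple} minus the right side is
\begin{align*}
&3-3x-3xt+2x^2+x^2t^3-(1-x)^3-(1-xt)^3-x(1-t)^3\\
&\qquad=(1-x)^2(1+2x)+3x^2(1-x)\,y+3x^3y^2-x(1+x+x^2)\,y^3 .
\end{align*}
The coefficients of $1$, $y$ and $y^2$ are nonnegative and sum to $1+2x^3$. Each of
$1$, $y$ and $y^2$ is at least $y^3$. So the expression is at least
\[
y^3(1-x-x^2+x^3)=y^3(1-x)^2(1+x)\ge0,
\]
which proves \eqref{eq:triple}.

Every pair lies in $K-2$ triples. Hence \eqref{eq:triple} gives
$\rho_K\sum\psi\ge(K-3)\sum\phi$. As $\phi\ge0$ and $K\ge4$, the last term of
\eqref{eq:Phi} is nonpositive.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}: Four folds suffice}
\label{pf:main}

Let $\cs_k=\cs_{kn}$. These $\sigma$-algebras are independent. Let $\cg_{ki}$ be
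generated by $\cs_{ki}$ and all $\cs_l$ with $l\ne k$. The functions $\hat e_{ki}$
and $w_{ki}^l$ are determined by $\cg_{k,i-1}$, while
$(X_{ki},Y_{ki}(0),Y_{ki}(1),U_{ki})$ is independent of $\cg_{k,i-1}$. For a
nonrandom function $f$ of an observation, put
$f^\circ(z,x)=\e[f(X,z,Y(z))\mid X=x]$. Then any $\cg_{k,i-1}$-measurable random
function $w$ satisfies
\begin{equation}
\label{eq:basic}
\e\bigl[w(Z_{ki},X_{ki})f(W_{ki})\mid\cg_{k,i-1}\bigr]
=\int\hat e_{ki}\,w\,f^\circ\dd\mu,
\end{equation}
provided the product on the left is nonnegative or integrable.

Let $R(W)=(2Z-1)(Y-m(Z,X))$, so that $\int R^\circ\dd\mu=\e[d_m(X)]$ and
$(R^2)^\circ=r_m$. Define
\[
B_{ki}^l=w_{ki}^l(Z_{ki},X_{ki})R(W_{ki}),\qquad
C_{ki}^l=\e[B_{ki}^l\mid\cg_{k,i-1}],\qquad
M_{kl}=\sum_i(B_{ki}^l-C_{ki}^l).
\]
Where $\hat e_{ki}>0$, the weight $w_{ki}^l$ is the average of $u(\cdot,A_l)$ over
$[A_{k,i-1},A_{ki}]$, an interval of length $\hat e_{ki}$. Jensen's inequality gives
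$\sum_i\hat e_{ki}(w_{ki}^l)^2\le4/(3A_l)$. By \eqref{eq:basic} and
$\bar V(m)<\infty$, all the variables just defined are square integrable. Thus
$M_{kl}$ is a sum of martingale differences for $(\cg_{ki})_i$. It depends only on
folds $k$ and $l$, and it has mean zero given all folds other than $k$.

\paragraph{Step 1: Unbiasedness.}
Telescoping and \eqref{eq:balance} give the identity
\begin{equation}
\label{eq:unity}
\sum_{k\ne l}\sum_i\hat e_{ki}w_{ki}^l=\sum_{k\ne l}H(A_k,A_l)=K(K-1)
\qquad\mu\text{-almost everywhere.}
\end{equation}
By \eqref{eq:basic}, the sum of the compensators is therefore nonrandom:
\begin{equation}
\label{eq:comp}
\sum_{k\ne l}\sum_iC_{ki}^l=K(K-1)\,\e[d_m(X)].
\end{equation}
Since $\theta_0=\e[\tau_m(X)]+\e[d_m(X)]$, we obtain
$\hat\theta(m)-\theta_0=L+M$, where
\[
L=\frac1N\sum_{k,i}\bigl(\tau_m(X_{ki})-\e[\tau_m(X)]\bigr),\qquad
M=\frac1{K(K-1)}\sum_{k\ne l}M_{kl}.
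\]
Both terms have mean zero.

\paragraph{Step 2: The variance of $M$.}
Write $w_{ki}=(w_{ki}^l)_{l\ne k}$ and $C_{ki}=(C_{ki}^l)_{l\ne k}$. Because $q$
is a quadratic form, orthogonality of martingale differences and \eqref{eq:basic}
give
\[
\e\,q\bigl((M_{kl})_{l\ne k}\bigr)
=\sum_i\Bigl\{\e\int\hat e_{ki}\,q(w_{ki})\,r_m\dd\mu-\e\,q(C_{ki})\Bigr\}.
\]
By convexity of $q$ and Lemma~\ref{lem:taper}, pointwise in $(z,x)$,
\[
\sum_{k,i}\hat e_{ki}\,q(w_{ki})\le\Phi(A_1,\dots,A_K)
\le c_K(K-1)^2\sum_k\frac1{A_k}.
\]
By \eqref{eq:qlower}, Cauchy--Schwarz and \eqref{eq:comp},
\[
\sum_{k,i}q(C_{ki})\ge\sum_{k,i}\Bigl(\sum_{l\ne k}C_{ki}^l\Bigr)^2
\ge\frac{K^2(K-1)^2}N\,(\e[d_m(X)])^2 .
\]
Lemma~\ref{lem:proj} and $A_k=N\bar e_k/K$ now yield
\begin{equation}
\label{eq:Mvar}
N\,\e[M^2]\le\frac{c_K}K\sum_k\e\int\frac{r_m}{\bar e_k}\dd\mu-(\e[d_m(X)])^2 .
\end{equation}

\paragraph{Step 3: A covariance identity.}
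Let $g$ be a nonrandom function with $\int(g^2)^\circ\dd\mu<\infty$,
$g^\circ(0,\cdot)=g^\circ(1,\cdot)$ and $\e[g^\circ(0,X)]=0$. By \eqref{eq:basic},
the $g(W_{ki})$ are martingale differences whatever the propensities are. The
variable $M_{kl}$ is uncorrelated with $g(W_{ji})$ for $j\ne k$. Within fold $k$,
orthogonality of martingale differences gives
\[
\e\Bigl[M_{kl}\sum_ig(W_{ki})\Bigr]
=\sum_i\e\int\hat e_{ki}w_{ki}^l\,(Rg)^\circ\dd\mu .
\]
Summing over pairs and using \eqref{eq:unity},
\begin{equation}
\label{eq:cov}
\e\Bigl[M\sum_{k,i}g(W_{ki})\Bigr]=\int(Rg)^\circ\dd\mu .
\end{equation}

\paragraph{Step 4: Conclusion.}
Taking $g=\tau_m-\e[\tau_m(X)]$ in \eqref{eq:cov} gives
$N\,\e[LM]=\Cov(\tau_m(X),d_m(X))$. Also $N\,\e[L^2]=\Var(\tau_m(X))$. Since
$\tau_0=\tau_m+d_m$,
\[
N\,\e[L^2]+2N\,\e[LM]=\Var(\tau_0(X))-\Var(d_m(X)).
\]
Adding \eqref{eq:Mvar}, we find for every $K\ge2$ that
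\begin{equation}
\label{eq:general}
N\,\Var(\hat\theta(m))\le
\frac{c_K}K\sum_k\e\int\frac{r_m}{\bar e_k}\dd\mu+\Var(\tau_0(X))-\e[d_m(X)^2].
\end{equation}
For $K\ge4$ the right side is $\bar V(m)$. For $m=m_0$ it is at most
$c_K\bar V(m_0)$. \qed

\subsection{Proof of Corollary~\ref{cor:proxy}: The proxy mean squared error}
\label{pf:proxy}

Include $U_{k1},\dots,U_{kn}$ in the seed $\xi_k$. With no covariates, $Z_{ki}$ is
then determined by $\cs_{k,i-1}$. So the same experiment satisfies
Definition~\ref{def:split} with $\hat e_{ki}=Z_{ki}$ and fresh uniform variables
that play no role. In this representation $A_k(z)=n_k(z)$, and the weight
\eqref{eq:w} of the $j$th subject on arm $z$ is $h(j,n_l(z))$. By
\eqref{eq:unity}, the weights defining each $\hat\mu_z$ sum to one. The terms
involving $m$ therefore cancel, and $\hat\theta(m)=\hat\mu_1-\hat\mu_0$ for every
$m$. Apply Theorem~\ref{thm:main} with $m=m_0$. \qed

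\subsection{Proof of Theorem~\ref{thm:feasible}: Feasible tapered pooling}
\label{pf:feasible}

For $k<l$, let $\hat\theta_{\{k,l\}}(m)=(\hat\theta_{kl}(m)+\hat\theta_{lk}(m))/2$.
This is the tapered pooled estimator of the two-fold experiment formed by folds
$k$ and $l$. Put
\[
\Gamma_{kl}=\hat\theta_{\{k,l\}}(\hat m^{(-kl)})-\hat\theta_{\{k,l\}}(m_0).
\]
Then $\Gamma=\hat\theta-\hat\theta(m_0)$ is the average of the $\Gamma_{kl}$.

Condition on the folds other than $k$ and $l$. This fixes $\hat m^{(-kl)}$ and
leaves the law of folds $k$ and $l$ unchanged. The variable $\Gamma_{kl}$ is the
two-fold estimator computed with working regression $\hat m^{(-kl)}-m_0$ and with
every outcome in the residuals replaced by zero. The argument of
Appendix~\ref{pf:main} applies to it with the same filtrations. In that argument
$\tau_0$ and $\theta_0$ become zero, and $r_m$ becomes $(\hat m^{(-kl)}-m_0)^2$.
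So $\Gamma_{kl}$ has conditional mean zero, and \eqref{eq:general} for two folds
gives
\[
2n\,\e[\Gamma_{kl}^2]\le\frac43\sum_{j\in\{k,l\}}
\e\int\frac{(\hat m^{(-kl)}-m_0)^2}{\bar e_j}\dd\mu .
\]
Thus $N\,\e[\Gamma_{kl}^2]\le\epsilon_N^2$. Averaging over pairs,
\begin{equation}
\label{eq:Gamma}
\e[\Gamma]=0\quad\text{and}\quad N\,\e[\Gamma^2]\le\epsilon_N^2 .
\end{equation}
In particular, $\hat\theta$ is unbiased.

Next take $g=s(\cdot\,;m_0,e_0)$ in \eqref{eq:cov}. We have
\[
\int(Rg)^\circ\dd\mu=\Cov(d_m(X),\tau_0(X))+\int\frac{v_0}{e_0}\dd\mu,\qquad
\e\Bigl[L\sum_{k,i}g(W_{ki})\Bigr]=\Cov(\tau_m(X),\tau_0(X)).
\]
Hence, for any number of folds that is at least two and any fixed $m$ as in
Theorem~\ref{thm:main},
\begin{equation}
\label{eq:covG}
\e\Bigl[(\hat\theta(m)-\theta_0)\sum_{k,i}g(W_{ki})\Bigr]=V(e_0;m_0).
\end{equation}
The right side does not depend on $m$. Applying \eqref{eq:covG} conditionally to
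folds $k$ and $l$ shows that $\Gamma_{kl}$ is uncorrelated with the sum of $g$ over
those two folds. It is uncorrelated with the sum over the other folds because its
conditional mean is zero. So $\e[\Gamma G]=0$.

By \eqref{eq:basic},
$N\,\e[G^2]=\Var(\tau_0(X))+K^{-1}\sum_k\e\int v_0\bar e_k/e_0^2\dd\mu$. Together
with Theorem~\ref{thm:main} and \eqref{eq:covG}, this gives
\begin{equation}
\label{eq:lin}
N\,\e\bigl[(\hat\theta(m_0)-\theta_0-G)^2\bigr]\le
\frac1K\sum_k\e\int v_0\Bigl(\frac1{\bar e_k}-\frac2{e_0}+\frac{\bar e_k}{e_0^2}\Bigr)\dd\mu
=\delta_N^2 .
\end{equation}
The last claim of the theorem follows from \eqref{eq:Gamma}, \eqref{eq:lin} and
Minkowski's inequality. For the variance, $\e[\Gamma G]=0$ implies
\[
\Var(\hat\theta)=\Var(\hat\theta(m_0))
+2\,\e\bigl[(\hat\theta(m_0)-\theta_0-G)\Gamma\bigr]+\e[\Gamma^2].
\]
Apply Theorem~\ref{thm:main}, Cauchy--Schwarz, \eqref{eq:Gamma} and
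\eqref{eq:lin}. \qed

\subsection{Proof of Corollary~\ref{cor:clt}: CLT}
\label{pf:clt}

Replace $\hat m^{(-kl)}$ by $m_0$ whenever its $L^2(\mu)$ error exceeds $1$. This
changes $\hat\theta$ with probability tending to zero. Bounded convergence then
gives $\epsilon_N\to0$. Since $v_0\in L^1(\mu)$, dominated convergence gives
$\delta_N\to0$. By Theorem~\ref{thm:feasible}, it remains to treat $\sqrt N\,G$.

List the subjects fold by fold. Then $\sqrt N\,G$ is a sum of martingale
differences whose conditional variances add up to
$\Var(\tau_0(X))+K^{-1}\sum_k\int v_0\bar e_k/e_0^2\dd\mu$. This converges in
probability to $V(e_0;m_0)$. With $g=s(\cdot\,;m_0,e_0)$, the variables
$|g(W_{ki})|$ are bounded by $\sum_z|g(X_{ki},z,Y_{ki}(z))|$. These bounds are
square integrable, identically distributed and independent of the past, so the
conditional Lindeberg condition holds. The martingale CLT
\citep[Corollary~3.1]{hall} completes the proof. \qed

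\subsection{Proof of Theorem~\ref{thm:lower}: Three folds do not suffice}
\label{pf:lower}

\paragraph{Step 1: Reduction to constant one.}
Put $\lambda=\nu\theta_0$. Record fold $k$ as the word $\omega_k$ that lists its
batch totals until it stops. The length $T_k$ of this word is $1$, $2$ or $3$, and
each new letter is Poisson with mean $\lambda$. For example, $(11\,|\,0\,|\,0)$
means that fold $1$ saw totals $1$ and $1$ and then stopped, while folds $2$ and
$3$ each saw $0$ and stopped.

Given the words, the law of the individual outcomes depends on neither $\theta_0$
nor the rule. Replace $\nu\tilde\theta$ by its conditional expectation given the
words, and then average over permutations of the folds. Both operations preserve
the mean and do not increase the mean squared error. The result is a symmetric
function $\hat\lambda(\omega_1|\cdots|\omega_K)$ on a countable set. On this scale
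the benchmark is $\nu^2\bar V(m_0)/N=(\lambda/K)\,\e[1/T_1]$. The reduced problem
does not involve $\nu$.

Suppose that, for some $K\le3$, no $c>1$ has the stated property. Then there are
symmetric $\hat\lambda_j$, unbiased if $K=3$, whose mean squared errors are at most
$1+1/j$ times the benchmark for all $\lambda$ and all rules. Under the rule that
stops by tossing a fair coin, every list of words has positive probability. So the
sequence $\hat\lambda_j$ is bounded at each point, and a subsequence converges
pointwise to a symmetric $\hat\lambda$. By Fatou's lemma,
\begin{equation}
\label{eq:hyp}
\e[(\hat\lambda-\lambda)^2]\le\frac\lambda K\,\e[1/T_1]
\qquad\text{for all $\lambda>0$ and all rules.}
\end{equation}
If $K=3$, the limit is also unbiased, because the $\hat\lambda_j$ are bounded in
$L^2$ for each $\lambda$ and rule. We show that no such $\hat\lambda$ exists.

\paragraph{Step 2: Words of equal length.}
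We use the following classical fact \citep[see also][Section~5.2]{karlin,lehmann}.
Let $\bar Q$ be the average of finitely many i.i.d.\ Poisson variables with mean
$\lambda>0$. Then $\alpha\bar Q+\beta$ is admissible for $\lambda$ under squared
error if $(\alpha,\beta)=(1,0)$, or if $0<\alpha<1$ and $\beta\ge0$. Any estimator
whose risk is nowhere larger must then equal it, since otherwise the average of the
two would be strictly better.

For a rule with constant $T_1$, the right side of \eqref{eq:hyp} is the risk of
the average of all the letters. Hence
\begin{equation}
\label{eq:equal}
\text{$\hat\lambda$ is the average of the letters whenever all words have the same
length.}
\end{equation}

\paragraph{Step 3: One fold.}
Take $\lambda=1$. For the rule $T_1=1$, \eqref{eq:hyp} is an equality. Change the
rule so that $T_1=2$ when the first letter is $1$. By \eqref{eq:equal}, the
conditional mean squared error on that event rises from $0$ to $1/4$. The right
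side of \eqref{eq:hyp} falls, which is a contradiction.

\paragraph{Step 4: Two folds.}
Fix an integer $y\ge0$ and let $p=e^{-\lambda}\lambda^y/y!$. Consider the rule
that takes $T_1=2$ with probability $\eta$ if the first letter is $y$, and takes
$T_1=1$ otherwise. Let $F(\eta)$ be the left side of \eqref{eq:hyp} minus the right
side, which is $(\lambda/2)(1-p\eta/2)$. Then $F$ is a polynomial of degree at
most two, $F(0)=0$, and $F\le0$ on $[0,1]$.

Let $Q_1,Q_2$ be independent Poisson variables with mean $\lambda$. By symmetry
and \eqref{eq:equal},
\[
F'(0)=2p\Bigl\{\e\bigl[(\hat\lambda(y\,Q_1\,|\,Q_2)-\lambda)^2\bigr]
-\frac{(y-\lambda)^2+\lambda}4\Bigr\}+\frac{p\lambda}4 .
\]
Since $F'(0)\le0$, the expectation is at most $(y-\lambda)^2/4+\lambda/8$ for all
$\lambda$. This is the risk of the admissible estimator $y/2+(Q_1+Q_2)/4$.
Therefore
\[
\hat\lambda(y\,Q_1\,|\,Q_2)=\frac y2+\frac{Q_1+Q_2}4
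\quad\text{and}\quad F'(0)=0 .
\]

The coefficient of $\eta^2$ in $F$ is $p^2(E_0-2E_1+E_2)$. Here $E_j$ is the
conditional mean squared error when both first letters are $y$ and $j$ folds
continue. The values of $\hat\lambda$ found above give
\[
E_0=(y-\lambda)^2,\qquad E_1=\frac{9(y-\lambda)^2+\lambda}{16},\qquad
E_2=\frac{(y-\lambda)^2}4+\frac\lambda8 .
\]
Hence $F(1)=p^2(y-\lambda)^2/8$. This is positive for $\lambda\ne y$, a
contradiction.

\paragraph{Step 5: Three folds.}
For $b\in\{2,3\}$, consider the rule that continues as long as the fold's running
total is exactly $1$ and its word has fewer than $b$ letters. Let $\pi_j$ be the
word of length $j$ made of a $1$ followed by zeros. Up to permutation, the lists
with grand total at most $2$ are as follows. The probabilities include all
permutations, and $\lambda\downarrow0$.
\begin{center}
\begin{tabular}{lll}
\toprule
Words & Probability & Value of $\hat\lambda$\\
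\midrule
$(0\,|\,0\,|\,0)$ & $e^{-3\lambda}$ & $0$\\
$(\pi_b\,|\,0\,|\,0)$ & $3\lambda e^{-(b+2)\lambda}$ & $x_0$\\
$(2\,|\,0\,|\,0)$ & $\frac32\lambda^2+O(\lambda^3)$ & $2/3$\\
$(\pi_j1\,|\,0\,|\,0)$, \ $1\le j<b$ & $3\lambda^2+O(\lambda^3)$ & $x_j$\\
$(\pi_b\,|\,\pi_b\,|\,0)$ & $3\lambda^2+O(\lambda^3)$ & $x_b$\\
\bottomrule
\end{tabular}
\end{center}
The values $0$ and $2/3$ come from \eqref{eq:equal}. For $\lambda\le1$, a list with
grand total at least $3$ has probability at most $e^9\lambda^3$ times its
probability at $\lambda=1$. As $\hat\lambda$ is square integrable at $\lambda=1$,
such lists contribute $O(\lambda^3)$ to its first two moments.

Matching the coefficients of $\lambda$ in $\e[\hat\lambda]=\lambda$ gives
$x_0=1/3$. Matching those of $\lambda^2$ gives $-(b+2)+1+3\sum_{j=1}^bx_j=0$, so
\begin{equation}
\label{eq:sumx}
\sum_{j=1}^bx_j=\frac{b+1}3 .
\end{equation}
Next, $\e[1/T_1]=1-(1-1/b)\lambda+O(\lambda^2)$. By unbiasedness, \eqref{eq:hyp}
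reads $\e[\hat\lambda^2]\le\lambda^2+(\lambda/3)\,\e[1/T_1]$. Both sides have
linear term $\lambda/3$. Comparing the coefficients of $\lambda^2$ yields
\[
-\frac{b+2}3+\frac23+3\sum_{j=1}^bx_j^2\le1-\frac13\Bigl(1-\frac1b\Bigr),
\qquad\text{that is,}\qquad
\sum_{j=1}^bx_j^2\le\frac{(b+1)^2}{9b}.
\]
By \eqref{eq:sumx}, the last bound equals $(\sum_{j=1}^bx_j)^2/b$. So equality
holds in the Cauchy--Schwarz inequality, and $x_1=\dots=x_b=(b+1)/(3b)$.

For both values of $b$, however, $x_1$ is the same number
$\hat\lambda(11\,|\,0\,|\,0)$. The rule with $b=2$ forces it to be $1/2$, and the
rule with $b=3$ forces it to be $4/9$. This contradiction completes the proof.
\qed

\end{document}
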